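# Differentially Private Federated Learning with Drift Control: The Optimal Cost of Privacy for Every Convex Loss

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider private federated learning with convex losses, non-i.i.d. data and an honest-but-curious parameter server (PS). The convergence theorem of Chang, Seif and Tandon charges for the privacy noise in all $d$ coordinates of the model. We replace this charge by the expected Moreau envelope of the global loss at a Gaussian point. An accelerated drift control algorithm attains this bound under user sampling and time-varying noise, with no dependence on data heterogeneity. The bound contains the rank and Hessian-trace rates known from centralized private learning, and it can be polynomially smaller than both. We also prove a converse for every smooth Lipschitz convex loss: no protocol with the same Rényi privacy improves the bound by more than a universal constant on all losses that, up to rotation, are at least as flat as the given one. The converse holds in every dimension and for any number of rounds.**

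***Index Terms*—Federated learning, Rényi differential privacy, Moreau envelope, acceleration, minimax optimality.**

## I. Introduction

In federated learning (FL), users train a shared model while their records stay on their devices. If the PS is not trusted, each user perturbs the gradients it reports. If the data are non-i.i.d. and few users take part in each round, the updates also drift away from the global gradient. SCAFFOLD [2] corrects this drift with control variates.

Chang, Seif and Tandon [1, Theorem 3] bounded the error of private SCAFFOLD for smooth convex losses and arbitrary noise variances. Noble et al. [3] analyzed constant noise and obtained a speed-up in the numbers of users and local steps. Accelerated methods with optimal worst-case error were given in [4], [5], and sharper non-private rates for SCAFFOLD in [6]. These guarantees measure noise by its total variance. For the Gaussian mechanism, their privacy term therefore grows as $\sqrt d$.

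With a trusted curator, several structural assumptions are known to reduce this dependence. They include generalized linear losses [7], [8], gradients of low rank [9], rapidly decaying restricted Lipschitz constants [10], and small Hessian trace [11]. Each is a sufficient condition. To our knowledge, no earlier bound has a matching converse for every shape of the loss, even for a single user.

**Main Contributions:** We show that one quantity, defined in (2), determines the cost of privacy.

1. Theorem 2 bounds the error of an accelerated drift control algorithm by this quantity. The dimension does not otherwise appear. After a short start-up period, the bound is at most a constant times that of [1, Theorem 3], for every noise allocation.
2. Theorem 3 shows that this quantity is the minimax error, up to universal constants, for every prescribed smooth Lipschitz convex upper bound on the excess loss, known up to rotation.

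Several ingredients come from earlier work. We accelerate through optimistic updates [12], and we use variance reduction and weights in the style of [13], [14]. The noiseless part of our rate is known from that literature. Splitting a Gaussian observation into independent copies is known as data fission [15]. Our comparison point is the output of objective perturbation [16]. The converse uses the familiar group privacy argument [17].

The new steps are a comparison point that depends on all the noise of an accelerated run, and a minimax identity that produces the matching hard loss.

## II. System Model & Problem Statement

There are $K$ users with $D$ records each. The local loss $f_k$ is the average of the losses of the records of user $k$. The global loss $F=\frac1K\sum_k f_k$ on $\mathbb R^d$ has a minimizer $w^*$ and minimum $F^*$. We place the initial model at the origin and write $D_0=\|w^*\|$.

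Unless stated otherwise, each $f_k$ is convex and $L$-smooth. Mini-batches of size $B$ are drawn independently and give unbiased gradients with variance at most $\sigma^2/B$.

In each of $R$ rounds, the PS contacts at most $S$ users. Each contacted user computes $\tau$ gradients. In round $r$, user $k$ adds independent noise $\mathcal N(0,(\sigma^{(r)}_{k,t})^2I)$ to its $t$-th gradient. The variances are public and fixed in advance. We assume $\tau\ge2$; if $\tau=1$, pairs of rounds can be merged. Put
$$m=\lceil K/S\rceil,\qquad \kappa=\max\{1,m/S\},\qquad j_0=\lceil\log_2\log_2(4m)\rceil .$$

For comparison, let $\eta$ be $R$ times the effective learning rate of [1]. Theorem 3 of [1] requires $\eta\le R/(81L)$. Its error bound is
$$\frac{D_0^2}{\eta}+\frac{16\,\eta\, d}{\tau SR^2}\sum_{r,k,t}(\sigma^{(r)}_{k,t})^2+\frac{15\,\eta\,\sigma^2}{BS\tau R}\tag{1}$$
plus nonnegative drift and heterogeneity terms. Here we read $\tilde\sigma^2$ in [1] as the second moment of the perturbation vector.

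**Definition 1.** *(Private protocol)* A protocol exchanges finitely many messages. A user's message depends on its own data, its private coins and earlier messages. The messages of the PS, including the output $\hat w$, depend on its coins and earlier messages. Record losses are differentiable, convex and $G$-Lipschitz. The protocol is *$\rho$-private* if its whole transcript is $(\alpha,\alpha\rho)$-Rényi differentially private for every $\alpha>1$, under replacement of one record.

This is $\rho$-zCDP [17] against the PS. The Lipschitz condition is used only in statements about privacy.

**Definition 2.** *(Gaussian envelope)* Let
$$M_\eta F(x)=\min_u\Big\{F(u)+\frac{\|u-x\|^2}{2\eta}\Big\}$$
be the Moreau envelope of $F$. For $Z\sim\mathcal N(0,I_d)$, define
$$\mathcal E_F(s,\eta)=\mathbb E\,M_\eta F(\eta sZ)-F^*,\qquad \mathcal E_F(s)=\inf_{\eta>0}\mathcal E_F(s,\eta).\tag{2}$$

Since $M_\eta F$ is convex, $\mathbb E M_\eta F(aZ)$ is nondecreasing in $a\ge0$. The definition also gives
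$$M_{\eta/c}F-F^*\le c\,(M_\eta F-F^*)\qquad(c\ge1).\tag{3}$$

## III. Main Results & Discussions

We describe the algorithm, and then state its privacy, convergence and optimality guarantees.

**Noise splitting:** Suppose the PS holds $a+n$ with $n\sim\mathcal N(0,vI)$. It draws independent $\omega_1,\dots,\omega_q\sim\mathcal N(0,qvI)$ with average $\bar\omega$, and forms the $q$ vectors $a+n+\omega_i-\bar\omega$. Their noises are jointly Gaussian and uncorrelated. They are therefore independent, each with law $\mathcal N(0,qvI)$. The PS can also raise a variance to any larger value by adding noise.

Let $\sigma_0^2$ be an upper bound on $\frac1\tau\sum_t(\sigma^{(r)}_{k,t})^2$ for all $k$ and $r$. Noisy rounds may be skipped, as in Corollary 2. Given $\eta>0$, set $A=\eta/84$, $J=\lfloor R/(2m)\rfloor$, and
$$\theta_0=m^{-2},\qquad\theta_{j+1}=\theta_j+\sqrt{\theta_j},\qquad A_j=\frac{A\theta_j}{\theta_J},\qquad v=\frac{24\sigma_0^2}{S\tau}.$$

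**Algorithm 1: Accelerated Private Drift Control**

Start with $x_0=0$ and $z_0=0$. For each epoch $j=0,\dots,J-1$:

1. *Control variate.* Contact every user once, in $m$ rounds. Each user reports the average of $\tau$ perturbed copies of $\nabla f_k(x_j)$. Average these reports and split the result into $c_0,\dots,c_m$.

2. *Initialization.* Set
$$\gamma=\frac{A_{j+1}-A_j}{m},\qquad b=\frac{A_j}{2m},\qquad a_i=\frac{A_j+i\gamma}{2},$$
and put $y_0=x_j$ and $\hat g_0=c_0$. Whenever a vector $\hat g_i$ is formed, raise its Gaussian variance to $v/2$ and split it into $\hat g_i'$ and $\hat g_i''$.

3. *Sampled rounds.* For $i=1,\dots,m$, compute
$$y_i=\frac{a_{i-1}y_{i-1}+b\,x_j+\gamma\,(z_{i-1}-\gamma\hat g''_{i-1})}{a_{i-1}+b+\gamma}.$$
Sample $S$ users uniformly. Each reports the average of $\lfloor\tau/2\rfloor$ perturbed mini-batch gradients at $y_i$, minus the average of $\lceil\tau/2\rceil$ at $x_j$. Let $\hat g_i$ be $c_i$ plus the mean report, and set $z_i=z_{i-1}-\gamma\hat g_i'$.

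4. *Model update.* Set $x_{j+1}=\frac12y_m+\frac1{2m}\sum_{i=1}^my_i$. The next epoch starts from the current $z_m$.

Output $\hat w=x_J$.

Unlike [1], Step 1 lets the PS choose whom to contact, and it uses one pass over each local dataset. The following variant needs no such pass.

**Plain variant:** Treat $m$ rounds that cover all users as a single round. Run Algorithm 1 with $S=K$, taking $\hat g_0$ and $\hat g_1$ to be the averages of all perturbed mini-batch gradients at $y_0$ and $y_1$, respectively.

### A. Privacy Analysis

The privacy accounting is standard.

**Theorem 1.** *With full batches, both algorithms are $\rho$-private provided that, for every user $k$ and every realization of the contacted sets,*
$$\frac{2G^2}{D^2}\sum_{r:\ k\text{ contacted}}\ \sum_t(\sigma^{(r)}_{k,t})^{-2}\le\rho .$$

*Proof.* A local gradient has sensitivity $2G/D$. A Gaussian release with sensitivity $\Delta$ and variance $v$ is $\Delta^2/(2v)$-zCDP, and these parameters add under adaptive composition [17]. The contacted sets do not depend on the data. All other operations are post-processing. ∎

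### B. Convergence Analysis

**Theorem 2.** *Suppose the $f_k$ are convex and $L$-smooth, $R\ge4mj_0$, and $0<\eta\le R^2/(42\kappa L)$. Then Algorithm 1 satisfies*
$$\mathbb EF(\hat w)-F^*\le168\,\mathcal E_F\Big(\frac{\sigma_0}{\sqrt{S\tau R}},\,\eta\Big)+\frac{24\,\eta\,\sigma^2}{BS\tau R}.\tag{4}$$
*The same statement holds for the plain variant with $(S,R)$ replaced by $(K,\lfloor R/m\rfloor)$, and then $m=\kappa=j_0=1$. For that variant, only $F$ needs to be convex and $L$-smooth.*

The proof is in Appendix A. Apart from the scalar $\eta$, the algorithm uses no information about the shape of $F$. Any choice of $u$ as a function of $Z$ in Definition 2 gives an explicit bound. We record four such choices.

**Corollary 1.** *We have $\mathcal E_F(s,\eta)\le D_0^2/\eta+\eta s^2d_*$ in each of the following cases.*

1. *Always, with $d_*=d$.*
2. *If all gradients of $F$ lie in a closed convex cone $\mathcal K$, with $d_*=\mathbb E\|\Pi_{\mathcal K}Z\|^2$. This is the statistical dimension of $\mathcal K$ [18].*
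3. *If $F(w^*+h)-F^*\le\frac12h^\top Hh$ for all $h$, with $d_*=\sum_i\eta\lambda_i/(1+\eta\lambda_i)$, where the $\lambda_i$ are the eigenvalues of $H$.*
4. *If $F$ is twice continuously differentiable and $\operatorname{tr}\nabla^2F\le\Upsilon$ everywhere, with $d_*=\eta\Upsilon$.*

*Proof.* For case 1, take $u=w^*$.

For case 2, take $u=w^*+\eta s\,\Pi_{\mathcal K^\circ}Z$. The loss does not increase along the polar cone $\mathcal K^\circ$, and $Z-\Pi_{\mathcal K^\circ}Z=\Pi_{\mathcal K}Z$.

For case 3, the envelope of $\frac12h^\top Hh$ is $\frac12h^\top H(I+\eta H)^{-1}h$. Take its expectation at $h=\eta sZ-w^*$.

For case 4, take $u=w^*+\eta sZ$. Itô's formula gives $\mathbb EF(u)-F^*\le\eta^2s^2\Upsilon/2$. ∎

In cases 1 and 2, tuning $\eta$ yields
$$\mathbb EF(\hat w)-F^*=O\bigg(\frac{\kappa LD_0^2}{R^2}+D_0\sqrt{\frac{d_*\sigma_0^2+\sigma^2/B}{S\tau R}}\bigg).\tag{5}$$
If $\mathcal K$ is a subspace, $d_*$ is the rank, as in [9]. Case 4 gives $\mathcal E_F(s)=O((\Upsilon D_0^4s^2)^{1/3})$, a trace-type rate (compare [8], [11]).

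**Corollary 2.** *Let $R\ge8mj_0$. For every noise allocation and every $\eta\le R/(81L)$, Algorithm 1 run on a suitable half of the rounds has error at most a universal constant times (1).*

*Proof.* Keep the $R'=\lceil R/2\rceil$ rounds in which $\max_k\sum_t(\sigma^{(r)}_{k,t})^2$ is smallest. By Markov's inequality, we may take
$$\sigma_0^2=\frac2{\tau R}\sum_{r,k,t}(\sigma^{(r)}_{k,t})^2.$$
Since $R'\ge4\kappa$, we have $R/(81L)\le R'^2/(42\kappa L)$. Apply Theorem 2 and case 1 of Corollary 1. ∎

Any other set of at least $4mj_0$ rounds may also be used. For the decaying schedules of [1], one can optimize (4) over final segments of the training.

### C. Optimality

Let $\Psi:\mathbb R^d\to[0,\infty)$ be convex, $G$-Lipschitz and $L$-smooth, with minimum zero. Let $\mathcal F(\Psi)$ be the class of federated datasets whose global loss is $L$-smooth and satisfies
$$F(w)-F^*\le\Psi(Uw)\quad\text{for all }w,$$
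for some orthogonal matrix $U$. A protocol may know $\Psi$, but it does not know $U$. Put
$$s_\rho=\frac{\sqrt2\,G}{D\sqrt{K\rho}}.$$

**Theorem 3.** *There is a universal constant $c>0$ such that, for all $d,K,D\ge1$, all $\rho\in(0,1]$ and every such $\Psi$,*
$$c\,\mathcal E_\Psi(s_\rho)\ \le\ \inf_{\rho\text{-private protocols}}\ \sup_{\mathcal F(\Psi)}\ \big(\mathbb EF(\hat w)-F^*\big)\ \le\ 168\,\mathcal E_\Psi(s_\rho).\tag{6}$$
*For every $\eta>0$, error $O(\mathcal E_\Psi(s_\rho,\eta))$ is attained $\rho$-privately in $O(m+m\sqrt{L\eta})$ rounds. If the local losses are also $L$-smooth, $O(m\log(2K)+\sqrt{\kappa L\eta})$ rounds suffice.*

The proof is in Appendix B. The lower bound covers all private protocols, including those that use neither gradients nor Gaussian noise. In particular, no noise schedule gains more than a constant factor on any class $\mathcal F(\Psi)$.

The theorem has three limits. The class bounds the excess loss from above, so it does not capture gains from a lower growth condition such as strong convexity. It imposes smoothness on $F$, and the local losses of the hard instance may have a larger smoothness constant. Finally, we do not claim that the round counts are optimal for every $\Psi$.

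## IV. An Example

Consider the softmax-type loss
$$F(w)=\phi\Big(\log\sum_{i=2}^de^{w_i}-w_1\Big),\qquad \phi'(a)=\min\{1,\max\{a,0\}\},$$
written in an unknown orthonormal basis. Its Lipschitz and smoothness constants are $O(1)$, and $D_0\le\log d$.

The gradients span a space of dimension $d-1$. However, they lie in the cone $\mathcal K$ generated by the differences $\mathbf e_i-\mathbf e_1$ of basis vectors. The polar cone is $\{x:x_i\le x_1\text{ for all }i\}$, so
$$\|\Pi_{\mathcal K}Z\|=\operatorname{dist}(Z,\mathcal K^\circ)\le\max_iZ_i-Z_1.$$
Hence $d_*=O(\log d)$, and Corollary 1 gives $\mathcal E_F(s)=O(D_0s\sqrt{\log d})$.

At $s=1/d$ this is $d^{-1}$, up to logarithms. The rank formula gives $d^{-1/2}$, and the trace formula gives $d^{-2/3}$.

## V. Conclusion

We replaced the dimension-dependent privacy term of [1] by the Gaussian envelope of the global loss. Accelerated drift control attains this bound, and it is optimal up to constants on every class $\mathcal F(\Psi)$. Two questions remain open: the optimal number of rounds for each $\Psi$, and whether $\eta$ can be selected privately at only a constant cost.

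## Appendix A: Proof of Theorem 2

Subtract a constant so that $F^*=0$.

**Step 1: The noise.** Each $c_i$ has Gaussian variance at most
$$\frac{(m+1)\sigma_0^2}{K\tau}\le\frac{3\sigma_0^2}{S\tau}.$$
In a sampled round, every gradient enters a user's report with a weight of magnitude at most $3/\tau$. The mean report therefore has Gaussian variance at most $9\sigma_0^2/(S\tau)$. The total is at most $v/2$, so the algorithm is well defined.

We can thus write
$$\hat g_i'=g_i+n_i,\qquad \hat g''_{i-1}=g_{i-1}+e_i,$$
where $g_i$ is the estimator without Gaussian noise. Conditionally on all user sets and mini-batch indices, the vectors $n_i,e_i$ of all epochs are i.i.d. $\mathcal N(0,vI)$. They are therefore independent of that sampling. Among these vectors, $y_i$ and $g_i$ depend only on $e_i$ and on those of earlier steps.

Within epoch $j$, define
$$\nabla_i=\nabla F(y_i),\qquad\delta_i=\|\nabla_i-\nabla_{i-1}\|^2,\qquad\Delta_i=\frac1K\sum_k\|\nabla f_k(y_i)-\nabla f_k(x_j)\|^2 .$$
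Note that $\Delta_0=0$. Given all Gaussian vectors and all earlier sampling, $g_i$ has mean $\nabla_i$. Moreover,
$$V_i:=\mathbb E\|g_i-\nabla_i\|^2\le\frac{\mathbb E\Delta_i}{S}+\nu^2,\qquad\nu^2=\frac{9\sigma^2}{BS\tau}.\tag{7}$$
For the plain variant, (7) and the rest of the proof hold with $\Delta_i$ replaced by zero.

From now on, a sum without limits runs over the steps $i=1,\dots,m$ of all epochs, each with its own $\gamma$. The index $i-1$ refers to the same epoch as $i$. All random vectors below are square integrable, because gradients and proximal maps are Lipschitz.

**Step 2: The comparison points.** Let $\xi=-\sum\gamma n_i$ and $\xi'=-\sum\gamma e_i$. Let $u$ attain the minimum defining $M_AF(\xi+\xi')$, and put $q=\xi+\xi'-u$. Define
$$\bar u=\mathbb E[u\mid\xi],\qquad u_i=\mathbb E[u\mid\xi,e_i],$$
$$\bar q=\mathbb E[q\mid\xi]=\xi-\bar u,\qquad q_i=\mathbb E[q\mid\xi,e_i]-\bar q=-\gamma e_i-u_i+\bar u.$$
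The vectors $\bar q$ and $q_i$ are projections of $q$ onto mutually orthogonal subspaces of $L^2$. The inequalities of Jensen and Bessel give
$$\mathbb EF(u_i)\le\mathbb EF(u),\qquad\mathbb E\|\bar q\|^2+\sum\mathbb E\|q_i\|^2\le\mathbb E\|q\|^2.\tag{8}$$

**Step 3: One step.** Convexity and smoothness give
$$\begin{aligned}
F(y_i)&\le F(y_{i-1})+\langle\nabla_i,y_i-y_{i-1}\rangle-\delta_i/(2L),\\
F(y_i)&\le F(x_j)+\langle\nabla_i,y_i-x_j\rangle-\Delta_i/(2L),\\
F(y_i)&\le F(u_i)+\langle\nabla_i,y_i-u_i\rangle .
\end{aligned}$$
Add these with weights $a_{i-1}$, $b$ and $\gamma$. By the definitions of $y_i$ and $q_i$, the inner products sum to
$$T_i=\gamma\langle\nabla_i,z_{i-1}-\bar u\rangle-\gamma^2\langle\nabla_i,g_{i-1}\rangle+\gamma\langle\nabla_i,q_i\rangle.$$
The weights satisfy
$$a_{i-1}+b+\gamma=a_i+\frac{A_{j+1}}{2m},\qquad a_m=\frac{A_{j+1}}2,\qquad a_0+mb=A_j.$$
Sum over the steps of an epoch, apply Jensen's inequality to $x_{j+1}$, and then sum over epochs. This gives
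$$A\,F(\hat w)\le A_0F(0)+\sum\Big[\gamma F(u_i)+T_i-\frac{a_{i-1}\delta_i+b\Delta_i}{2L}\Big].\tag{9}$$

**Step 4: The three parts of $T_i$.** In the first two parts, replacing $\nabla_i$ by $g_i$ does not change the expectation.

Let $\Sigma_{<i}$ be the sum of the terms $\gamma g$ over all earlier steps, including earlier epochs, and let $\Sigma=\sum\gamma g_i$. The vector $z_{i-1}$ differs from $\xi-\Sigma_{<i}$ by a linear combination of $n_i$ and later $n$-vectors. These have mean zero and are independent of $g_i$. Hence
$$\begin{aligned}
\sum\gamma\,\mathbb E\langle g_i,z_{i-1}-\bar u\rangle
&=\sum\gamma\,\mathbb E\langle g_i,\bar q-\Sigma_{<i}\rangle\\
&=\mathbb E\Big[\langle\Sigma,\bar q\rangle-\tfrac12\|\Sigma\|^2+\tfrac12\sum\gamma^2\|g_i\|^2\Big]\\
&\le\tfrac12\mathbb E\|\bar q\|^2+\tfrac12\sum\gamma^2\,\mathbb E\|g_i\|^2 .
\end{aligned}$$
The last term combines with the second part of $T_i$, since
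$$\tfrac12\mathbb E\|g_i\|^2-\mathbb E\langle g_i,g_{i-1}\rangle\le\tfrac12\mathbb E\|g_i-g_{i-1}\|^2\le\tfrac12V_i+\mathbb E\delta_i+V_{i-1}.$$

For the third part, $q_i$ has mean zero over $e_i$ for each fixed $\xi$. The pair $(\nabla_{i-1},\xi)$ is independent of $e_i$. Therefore
$$\gamma\,\mathbb E\langle\nabla_i,q_i\rangle=\gamma\,\mathbb E\langle\nabla_i-\nabla_{i-1},q_i\rangle\le\tfrac12\mathbb E\|q_i\|^2+\tfrac12\gamma^2\,\mathbb E\delta_i.$$
Using (7) and (8), we obtain
$$\sum\mathbb ET_i\le\tfrac12\mathbb E\|q\|^2+\tfrac32\sum\gamma^2\,\mathbb E\big[\delta_i+\Delta_i/S+\nu^2\big].\tag{10}$$

**Step 5: The weights.** Since $\theta_{j+1}\ge\sqrt{\theta_j}$, we have $\theta_{j_0}\ge1/4$. Once $\theta_j\ge1/4$, we have $\sqrt{\theta_{j+1}}\ge\sqrt{\theta_j}+1/3$. As $J\ge2j_0$, it follows that $\theta_J\ge J^2/36$.

Also $mJ\ge R/4$, and $\gamma=A\sqrt{\theta_j}/(m\theta_J)$ in epoch $j$. Thus
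$$\frac{\gamma^2}{A_j}=A_0=\frac A{m^2\theta_J}\le\frac{576A}{R^2}\le\frac1{6\kappa L},\qquad\sum\gamma^2\le\frac{A^2J}{m\theta_J}\le\frac{144A^2}R.\tag{11}$$
In particular, $\frac32\gamma^2\le a_{i-1}/(2L)$ and $\frac32\gamma^2/S\le b/(2L)$. The negative terms of (9) therefore absorb the $\delta_i$ and $\Delta_i$ terms of (10).

Since $\sum\gamma\le A$ and $F\ge0$, we conclude that
$$A\,\mathbb EF(\hat w)\le A_0F(0)+A\,\mathbb EM_AF(\xi+\xi')+216\,\nu^2A^2/R.\tag{12}$$

For every $w$, smoothness and $\|\nabla F(w)\|^2\le2LF(w)$ give $F(0)\le2F(w)+L\|w\|^2$. Since $2A_0\le A$ and $A_0L\le1/6$,
$$A_0F(0)\le A\,M_AF(0).\tag{13}$$

Finally, let $s=\sigma_0/\sqrt{S\tau R}$. The vector $\xi+\xi'$ is an isotropic Gaussian whose variance per coordinate is
$$2v\sum\gamma^2\le6912A^2s^2\le\eta^2s^2.$$
By monotonicity and (3), both $M_AF(0)$ and $\mathbb EM_AF(\xi+\xi')$ are at most $84\,\mathcal E_F(s,\eta)$. Dividing (12) by $A$ proves (4). ∎

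## Appendix B: Proof of Theorem 3

### Achievability

By rotation invariance of $Z$, every member of $\mathcal F(\Psi)$ satisfies $\mathcal E_F(s,\eta)\le\mathcal E_\Psi(s,\eta)$. We use full batches, so $\sigma=0$, and constant noise.

Run the plain variant for $R_1=\max\{4,\lceil\sqrt{42L\eta}\rceil\}$ merged rounds, with $\sigma_0^2=2G^2\tau R_1/(D^2\rho)$. Theorems 1 and 2 give $\rho$-privacy and error at most $168\,\mathcal E_\Psi(s_\rho,\eta)$. This proves the upper bound in (6) and the first round count.

For the second round count, run Algorithm 1 with parameter $\eta/3$ and $R=2mJ$. Take the least $J\ge\max\{2j_0,\log_2K\}$ for which Theorem 2 applies. Draw all sampled sets in advance. If some user belongs to more than $12J$ of them, output $0$ without contacting anyone.

Each user is then contacted at most $13J$ times. The choice $\sigma_0^2=26G^2\tau J/(D^2\rho)$ ensures privacy and gives $\sigma_0/\sqrt{S\tau R}\le3s_\rho$.

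A user belongs to at most $2J$ sampled sets in expectation. By the Chernoff bound, the early exit has probability at most $K2^{-12J}$. By (13) and $\theta_J\le(1+J/2)^2$, it adds at most
$$K2^{-12J}m^2\theta_J\,M_AF(0)\le M_AF(0)$$
to the error, where again $F^*=0$. Now (3) and (4) give error $O(\mathcal E_\Psi(s_\rho,\eta))$.

### Converse

Write $s=s_\rho$ and $\mathcal E=\mathcal E_\Psi(s)$, and assume $\mathcal E>0$. Letting $\eta\to0$ shows that $\mathcal E\le\Psi(0)$. For $g\ge0$, define
$$\psi_g(x)=\min_u\{\Psi(u)+g\|x-u\|\}.$$
This function is convex and $\min\{g,G\}$-Lipschitz, and $0\le\psi_g\le\Psi$. Its conjugate is the conjugate of $\Psi$ restricted to a ball, so $\psi_g$ is $L$-smooth. As a function of $g$, it is continuous, concave and nondecreasing, and it equals $\Psi$ for $g\ge G$.

Let $\Theta=\sqrt d\,Z/\|Z\|$. We use two concentration facts [19, Theorems 3.1.1 and 5.1.4]. There is a universal $c_0>0$ such that, for every 1-Lipschitz $\varphi$ and every $t\ge0$,
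$$\Pr\{|\varphi(\Theta)-\mathbb E\varphi(\Theta)|>t\}\le2e^{-c_0t^2},\qquad\Pr\{|\|Z\|-\sqrt d|>t\}\le2e^{-c_0t^2}.\tag{14}$$

**Lemma 1.** *For $C_1\ge1$, let*
$$\Phi(g,r)=\mathbb E\psi_g(r\Theta)-C_1rg^2/s.$$
*There is a $g\in[0,G]$ with $\inf_{r\ge0}\Phi(g,r)\ge c'\mathcal E$, where $c'>0$ depends only on $C_1$.*

*Proof.* The function $\Phi$ is continuous, concave in $g$ and convex in $r$. By Sion's minimax theorem,
$$\max_{g\in[0,G]}\inf_{r\ge0}\Phi(g,r)=\inf_{r\ge0}W(r),\qquad W(r):=\sup_{g\ge0}\Phi(g,r).$$
Here we used that values $g>G$ do not increase $\Phi$. We have $W(0)=\Psi(0)\ge\mathcal E$. Fix $r>0$. Constants in the rest of this proof may depend on $C_1$.

*First bound.* Let $\mathbf n$ be the unit vector along $\nabla\Psi(0)$, which is nonzero because $\Psi(0)>0$. By convexity, $\Psi(u)\ge\Psi(0)$ whenever $\langle\mathbf n,u\rangle\ge0$.

The variable $\langle\mathbf n,\Theta\rangle$ is symmetric, with second moment $1$ and fourth moment at most $3$. By the Paley–Zygmund inequality, it is at least $1/2$ with probability at least $c_1=3/32$. On that event,
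$$\psi_g(r\Theta)\ge\min\{\Psi(0),gr/2\}.$$
Taking $g=\min\{2\Psi(0)/r,\ c_1s/(4C_1)\}$ gives
$$W(r)\ge c_1gr/4\ge c_2\min\{\Psi(0),rs\}.\tag{15}$$

*Second bound.* Put $a=16C_1r/s$. Given $x$, let $u$ attain $M_a\Psi(x)$, and let $g=\|\nabla\Psi(u)\|$. Then $x-u=a\nabla\Psi(u)$. The tangent of $\Psi$ at $u$ is a $g$-Lipschitz minorant of $\Psi$, so it lies below $\psi_g$. Therefore
$$M_a\Psi(x)=\Psi(u)+ag^2/2\le\psi_g(x)-ag^2/2 .$$
Round $g$ up to the nearest value $g_j=2^js$ with $j\ge0$. Since $g^2\ge(g_j^2-s^2)/4$,
$$M_a\Psi(x)\le\sup_{j\ge0}\big[\psi_{g_j}(x)-2C_1rg_j^2/s\big]+2C_1rs .$$
Write $\psi_{g_j}(rZ)=\mathbb E\psi_{g_j}(r\Theta)+rg_jY_j$. By (14), $\mathbb EY_j^4$ is bounded by a universal constant. Using $(Y-2^j)_+\le2^{-3j}Y^4$, we get
$$\mathbb EM_a\Psi(rZ)\le W(r)+\sum_{j\ge0}rg_j\,\mathbb E(Y_j-2^j)_++2C_1rs\le W(r)+Crs .$$
By (3),
$$\mathcal E\le\mathbb EM_{r/s}\Psi(rZ)\le16C_1\,(W(r)+Crs).\tag{16}$$

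If $rs\le\Psi(0)$, combine (15) and (16). Otherwise, (15) gives $W(r)\ge c_2\Psi(0)\ge c_2\mathcal E$. ∎

**Hard datasets.** Fix $g\ge s/30$ and put $\vartheta=Dg/G$, so that $K\rho\vartheta^2=2g^2/s^2$. Draw $U$ uniformly from the orthogonal group. Records not specified below have zero loss.

- *Case A: $\vartheta\ge10^{-5}$.* Every user has $\ell=\min\{D,\lceil\vartheta\rceil\}$ records with loss $(D/\ell)\,\psi_g(Uw)$.
- *Case B: $\vartheta<10^{-5}$.* Independently with probability $\vartheta$, each user has one record with loss $\frac D{2\vartheta}\psi_g(Uw)$.

All record losses are $G$-Lipschitz, and $F(w)=\lambda\psi_g(Uw)$ for a scalar $\lambda$. Call the dataset *good* if $\lambda\in[1/4,1]$. Good datasets belong to $\mathcal F(\Psi)$.

In Case A, $\lambda=1$. In Case B, $\rho\le1$ gives $K\vartheta\ge1/(450\vartheta)>32$. By Chebyshev's inequality, the dataset is then good with probability at least $7/8$.

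**Information in the transcript.** Let $P$ be the joint law of $U$ and the transcript. Let $P_0$ be the corresponding law when all records have zero loss.

Condition on $U$. The users' datasets and coins are then independent, and they remain independent given any prefix of the transcript. The conditional law of a user's next message therefore does not depend on how the other users' data are distributed. Grouping the terms of the chain rule by sender gives
$$\mathrm{KL}(P\|P_0)=\sum_k\mathrm{KL}(P\|P^{(k)}),$$
where $P^{(k)}$ sets only the losses of user $k$ to zero. The analogous identity holds with the roles of $P$ and $P_0$ exchanged.

In Case A, we use group privacy: $\rho$-zCDP implies $\ell^2\rho$-zCDP for changes of $\ell$ records [17]. Thus, for a universal $C_0\ge14$,
$$\max\{\mathrm{KL}(P\|P_0),\ \mathrm{KL}(P_0\|P)\}\le K\ell^2\rho\le C_0g^2/s^2.\tag{17}$$

In Case B, condition also on the other users' datasets. The two laws in the $k$-th term become $(1-\vartheta)Q+\vartheta Q'$ and $Q$, where $Q$ and $Q'$ come from neighboring datasets. Their KL divergence is at most
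$$\vartheta^2\chi^2(Q'\|Q)\le\vartheta^2(e^{2\rho}-1)\le7\vartheta^2\rho.$$
By joint convexity of the divergence,
$$\mathrm{KL}(P\|P_0)\le14g^2/s^2.\tag{18}$$

**Change of measure.** For any laws $Q,Q'$ and any event $\mathcal B$, data processing gives
$$Q(\mathcal B)\log\frac1{Q'(\mathcal B)}\le\mathrm{KL}(Q\|Q')+\log2.\tag{19}$$
Let $r=\|\hat w\|/\sqrt d$. Under $P_0$, the output is independent of $U$. Given $\hat w$, the vector $U\hat w$ therefore has the law of $r\Theta$. By (14),
$$P_0\{\psi_g(U\hat w)<\Phi(g,r)\}\le2\exp(-c_0C_1^2g^2/s^2).$$
By (17)–(19), we can fix a universal $C_1$ such that, for every $g\ge s/30$,
$$P\{\psi_g(U\hat w)\ge\Phi(g,r)\}\ge1/2.\tag{20}$$

Let $g_*$ be the value given by Lemma 1 for this $C_1$.

*If $g_*\ge s/30$,* use $g=g_*$. By (20), with probability at least $3/8$ the dataset is good and $\psi_g(U\hat w)\ge c'\mathcal E$.

*If $g_*<s/30$,* use $g=s/30$. Then $\psi_g(0)\ge\psi_{g_*}(0)=\Phi(g_*,0)\ge c'\mathcal E$. Consider the event
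$$\mathcal B=\{\langle\nabla\psi_g(0),U\hat w\rangle\ge0\}.$$
By symmetry, $P_0(\mathcal B)\ge1/2$. By convexity, $\psi_g(U\hat w)\ge c'\mathcal E$ on $\mathcal B$.

- In Case A, the dataset is always good, and (17) and (19) give $P(\mathcal B)\ge e^{-2C_0}/4$.
- In Case B, (18) and Pinsker's inequality give $P(\mathcal B)\ge3/8$. So $\mathcal B$ occurs with a good dataset with probability at least $1/4$.

In every case, with probability bounded below by a universal constant, the dataset lies in $\mathcal F(\Psi)$ and $F(\hat w)-F^*\ge c'\mathcal E/4$. Averaging over the datasets yields a member of $\mathcal F(\Psi)$ with expected error at least $c\,\mathcal E$. ∎

## References

[1] W.-T. Chang, M. Seif, and R. Tandon, "Differentially private federated learning with drift control," *CISS*, 2022.

[2] S. P. Karimireddy, S. Kale, M. Mohri, S. Reddi, S. Stich, and A. T. Suresh, "SCAFFOLD: Stochastic controlled averaging for federated learning," *ICML*, 2020.

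[3] M. Noble, A. Bellet, and A. Dieuleveut, "Differentially private federated learning on heterogeneous data," *AISTATS*, 2022.

[4] A. Lowy and M. Razaviyayn, "Private federated learning without a trusted server: Optimal algorithms for convex losses," *ICLR*, 2023.

[5] C. Gao, A. Lowy, X. Zhou, and S. J. Wright, "Private heterogeneous federated learning without a trusted server revisited: Error-optimal and communication-efficient algorithms for convex losses," arXiv:2407.09690, 2024.

[6] Z. Tovmasyan, S. Hanzely, E. Shulgin, P. Richtárik, and S. U. Stich, "SCAFFOLD under Hessian similarity: Sharp convergence rates," arXiv:2610.35663, 2026.

[7] P. Jain and A. Thakurta, "(Near) dimension independent risk bounds for differentially private learning," *ICML*, 2014.

[8] R. Arora, R. Bassily, C. Guzmán, M. Menart, and E. Ullah, "Differentially private generalized linear models revisited," *NeurIPS*, 2022.

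[9] S. Song, T. Steinke, O. Thakkar, and A. Thakurta, "Evading the curse of dimensionality in unconstrained private GLMs," *AISTATS*, 2021.

[10] X. Li, D. Liu, T. Hashimoto, H. Inan, J. Kulkarni, Y. T. Lee, and A. Thakurta, "When does differentially private learning not suffer in high dimensions?" *NeurIPS*, 2022.

[11] Y.-A. Ma, T. V. Marinov, and T. Zhang, "Dimension independent generalization of DP-SGD for overparameterized smooth convex optimization," arXiv preprint, 2022.

[12] P. Joulani, A. Raj, A. György, and C. Szepesvári, "A simpler approach to accelerated optimization: Iterative averaging meets optimism," *ICML*, 2020.

[13] Z. Allen-Zhu, "Katyusha: The first direct acceleration of stochastic gradient methods," *JMLR*, 2018.

[14] C. Song, Y. Jiang, and Y. Ma, "Variance reduction via accelerated dual averaging for finite-sum optimization," *NeurIPS*, 2020.

[15] J. Leiner, B. Duan, L. Wasserman, and A. Ramdas, "Data fission: Splitting a single data point," *Journal of the American Statistical Association*, 2025.

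[16] K. Chaudhuri, C. Monteleoni, and A. D. Sarwate, "Differentially private empirical risk minimization," *JMLR*, 2011.

[17] M. Bun and T. Steinke, "Concentrated differential privacy: Simplifications, extensions, and lower bounds," *TCC*, 2016.

[18] D. Amelunxen, M. Lotz, M. B. McCoy, and J. A. Tropp, "Living on the edge: Phase transitions in convex programs with random data," *Information and Inference*, 2014.

[19] R. Vershynin, *High-Dimensional Probability*. Cambridge University Press, 2018.
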